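# Unique equilibria that few queries cannot find

Claude

*Autonomous unpublished manuscript*

**A stretched-exponential query lower bound for simple causal systems and unique sink orientations**

## Abstract

A mechanism system is simple if each point intervention leaves exactly one solution. We ask how many evaluations of the mechanisms are needed to find its equilibrium. For an absolute constant $c>0$ and all large $n$, we construct a distribution on simple systems with $n$ Boolean coordinates on which any algorithm making at most $2^{cn^{1/17}}$ evaluations succeeds with probability at most $2^{-cn^{1/17}}$. The algorithm may be randomized or quantum. Simple Boolean systems are exactly the unique sink orientations of the cube, so finding the sink of such an orientation requires $2^{\Omega(n^{1/17})}$ vertex queries. It can be equally hard to tell a real equilibrium of a value quotient from a spurious one, even when the quotient has only four states. These are oracle bounds. The constructed orientations are not claimed to be acyclic or to have small circuits.

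**Keywords.** Cyclic structural equations; unique solvability; unique sink orientation; query complexity; value quotient.

## 1 Question, motivation and contribution

### 1.1 From the mechanisms to the whole

Simple systems allow feedback while keeping a basic property of acyclic causal models: the mechanisms determine the outcome of every intervention [2, 3]. Autio [1] gives a graph criterion for this property to survive the merging of values. His counterexample has two coarse equilibria, only one of which describes an equilibrium of the fine system. He also observes that the updates of a simple Boolean system need not converge.

Both observations raise a question of access. In an acyclic system with $n$ coordinates, $n$ evaluations of the mechanisms produce the equilibrium. When iteration fails in a simple system, can some other procedure use uniqueness under all interventions to reach the equilibrium quickly? Can it at least decide which of two coarse equilibria is real? For procedures that learn about the mechanisms by evaluating them, we show that both answers are negative.

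### 1.2 What was known, and what is proved here

Simple Boolean systems also appear as hereditarily bijective maps [6] and as unique sink orientations of cubes [4]. The latter abstract the P-matrix linear complementarity problem [5]. The number of queries needed to find their sink has been a central question since Szabó and Welzl [4], who gave algorithms with $O(1.61^n)$ deterministic and $O(1.44^n)$ expected randomized queries. For acyclic orientations, Hansen and Zwick [10] obtain $e^{\sqrt{(2+o(1))n}}$ expected queries.

The classical lower bound is the deterministic $\Omega(n^2/\log n)$ of Schurr and Szabó [7]. Two recent preprints give an almost cubic bound [8] and a superpolynomial bound [9]. The latter is the closest earlier result. It repeatedly amplifies a hard distribution, and it holds even for acyclic orientations.

We prove a bound of the form $2^{n^{\Omega(1)}}$ for general unique sink orientations, against randomized and quantum algorithms. We know of no published bound of this form.

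The construction hides $2^h-1$ independent random seeds in a cube of dimension $O(h^{17})$. Except with tiny probability, each query exposes at most the next seed, and the equilibrium cannot be guessed without the last one.

Several ingredients have precedents. Keeping only the checkpoints on one path of a binary tree recalls Bennett's pebbling [11]. Hidden random sets with increasing thresholds occur in the lower bounds of Karp, Upfal and Wigderson [12]. Exponential noise is used to separate near ties by Miller, Peng and Xu [13]. The final step is the hybrid argument of Bennett, Bernstein, Brassard and Vazirani [14]. The main new step combines approximate tests, through a contraction, into a system that is exactly simple.

## 2 Boolean mechanisms, interventions and queries

Let $V$ be finite. A *Boolean system* is a map $F:\{0,1\}^V\to\{0,1\}^V$ in which $F_i$ does not depend on coordinate $i$. We write a point intervention as a word $p\in\{0,1,*\}^V$, where $*$ marks a free coordinate. A *state* is a word without stars. A state $x$ *solves* $p$ if $x_i=p_i$ at clamped coordinates and $x_i=F_i(x)$ at free ones.

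**Definition 2.1.** The system is *simple* if every intervention has exactly one solution. Its *equilibrium* is the solution of $*^V$. The same definition applies to larger finite state sets.

Direct the edge of the cube at $x$ in direction $i$ towards the endpoint whose $i$th coordinate is $F_i(x)$. Interventions are then faces and solutions are their sinks. Thus simple Boolean systems are exactly unique sink orientations.

A *query* at $x$ returns $F(x)$, or equivalently the directions of all edges at $x$. A quantum query is the unitary $|x,z\rangle\mapsto|x,z\oplus F(x)\rangle$. All other computation is free.

For an intervention $p$ and a state $y$, let $p\circ y$ be obtained by filling the stars of $p$ from $y$. We construct simple systems by specifying how to fill each intervention.

**Lemma 2.2.** *Suppose $Y:\{0,1,*\}^V\to\{0,1\}^V$ satisfies*

$$p'\circ Y(p)=p\circ Y(p)\quad\Longrightarrow\quad Y(p')=Y(p).\tag{1}$$

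*Then the restriction $F$ of $Y$ to states is a simple Boolean system, and the solution of $p$ is $p\circ Y(p)$.*

*Proof.* Put $x=p\circ Y(p)$. By (1), $F(x)=Y(p)$, so $x$ solves $p$.

Conversely, if $x$ solves $p$, then $p\circ Y(x)=x=x\circ Y(x)$. Hence $Y(p)=Y(x)$ and $x=p\circ Y(p)$.

Finally, consider two states differing only at $i$. By what was just proved, exactly one of them satisfies $F_i(x)=x_i$. So $F_i$ has the same value at both. □

## 3 The query lower bound

**Theorem 3.1.** *There is a constant $c>0$ with the following property. For every sufficiently large $n$, there is a distribution on simple Boolean systems with $n$ coordinates such that every randomized or quantum algorithm making at most $2^{cn^{1/17}}$ queries outputs the equilibrium with probability at most $2^{-cn^{1/17}}$.*

Here is the plan. Each seed supplies an estimate of how densely an intervention clamps zeros and ones. The estimate never exceeds the truth, and it is almost always accurate on an input chosen without knowledge of the seed.

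The seeds sit at the nodes of a binary search tree, and an intervention turns left when an estimate exceeds a threshold. Thresholds increase with depth. A deep left turn therefore certifies enough density to predict the left turns above it, so their seeds can stay hidden. The empty intervention turns right throughout and reaches the last seed.

Fix a large integer $h$, and put

$$T=2^h-1,\qquad \lambda=16h,\qquad \gamma=\frac1{128h\lambda},\qquad \Gamma=16\lambda\gamma=\frac1{8h},$$

$$B=\frac{80h}{\gamma^2},\qquad M=\lambda B,\qquad \varepsilon=\frac{5h}{B}=\frac{\gamma^2}{16}.$$

The coordinate set is $V=[M]\times[M]\times[B]$. Its size is $\lambda^2B^3=\Theta(h^{17})$.

### 3.1 Estimates that read few coordinates

View $V$ as an $M\times M$ array of *cells*, each containing $B$ coordinates. A *$0$-line* is the set of coordinates in one row of cells, and a *$1$-line* is the set in one column. For $j\in\{0,1\}$, define

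$$N_j(p)=\max_{L\text{ a }j\text{-line}}\frac{|\{i\in L:p_i=j\}|}{|L|}.$$

Every state $x$ satisfies $\max_jN_j(x)\ge1/2$.

For each *label* $u\in\{1,\dots,T\}$, the *seed* $\omega_u$ consists of the following data for $j=0,1$:

- a *sample* $S_{u,j}$, containing one uniformly random coordinate from each cell;
- for each $j$-line $L$, an exponential random variable $\xi_{u,j,L}$ of mean $\gamma$.

All these choices are independent. Call $\omega=(\omega_u)_u$ *admissible* if

$$|S_{u,0}\cap S_{v,1}\cap L|\le3\lambda$$

for all labels $u,v$ and all lines $L$ of either kind.

Fix $u,j$ and a weight function $w:V\to[0,1]$. For a $j$-line $L$, let $a_L$ be the average of $w$ on $L$, and let $b_L$ be its average on $L\cap S_{u,j}$. Give $L$ the score $s_L=b_L+\xi_{u,j,L}$, and let $s^\sharp$ be the $(\lambda+1)$st largest score. Define

$$\rho_L=\frac4\gamma(s_L-s^\sharp),\qquad E=\max_L\min\{a_L,\ \max(\rho_L-1,0)\}.\tag{2}$$

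The numbers $\rho_L$ depend on $w$ only through the sample. At most $\lambda$ of them are positive. The *estimate* $E$ uses $a_L$ only when $\rho_L>1$.

A state $x$ is *typical for $u$* if, for both $j$, the weight function $w(i)=\mathbf 1_{x_i=j}$ gives

$$|a_L-b_L|\le\lambda\gamma\ \text{ and }\ \xi_{u,j,L}\le\lambda\gamma\ \text{ for all }L,\qquad \max_L\rho_L\ge4.\tag{3}$$

This condition involves no seed other than $\omega_u$.

**Lemma 3.2.** *For large $h$, a fixed state is typical for a fixed label with probability at least $1-2^{-10h}$, and $\omega$ is admissible with probability at least $1/2$.*

*Proof.* Fix $j$. Each $b_L$ is an average of $M$ independent bits and has mean $a_L$. By Hoeffding's inequality, the first condition in (3) fails with probability at most $2M\exp(-2M\lambda^2\gamma^2)$, where $M\gamma^2=80h\lambda$. The second fails with probability at most $Me^{-\lambda}$.

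For the third, condition on the sample, on the set of the $\lambda$ highest-scoring lines, and on all other scores. The top $\lambda$ scores are then independent shifted exponentials, each conditioned to exceed $s^\sharp$. By memorylessness, each exceeds $s^\sharp+\gamma$ with probability at least $1/e$. So the third condition fails with probability at most $(1-1/e)^\lambda<2^{-10.5h}$. Summing over the three conditions and both $j$ proves the first assertion.

The size of $S_{u,0}\cap S_{v,1}\cap L$ is binomial with mean $M/B=\lambda$. By Chernoff's inequality, it exceeds $3\lambda$ with probability at most $(e^2/27)^\lambda<2^{-16h}$. There are $2MT^2$ triples $(u,v,L)$, so a union bound proves the second assertion. □

Until Section 3.6, all families of seeds are assumed admissible.

### 3.2 Sharing coordinates between estimates

If $y_i=1-j$, the filled state $p\circ y$ shows whether $p_i=j$. It cannot also show whether $p_i=1-j$. Estimates of the two types must therefore give way to one another where they overlap.

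Arrange the labels in the complete binary search tree with $h$ levels. A *path* consists of nodes $u_1,\dots,u_h$, starting at the root, with a left or right turn at each node, including the last. We use two elementary facts.

**(P1)** At a right turn, the path nodes with smaller labels are exactly the right turns above it. At a left turn, the path nodes with larger labels are exactly the left turns above it.

**(P2)** Let $r$ be the label of the last right turn, or $0$ if there is none. If $r<T$, the last left turn has label $r+1$.

Fix an intervention $p$ and any path. A *reader* is a pair $(d,j)\in[h]\times\{0,1\}$. It has label $u_d$ and type $j$. Order the readers by increasing label, putting type $0$ first within a label. The words *earlier* and *first* refer to this order when applied to readers.

Give the readers *strengths* $\tau=(\tau_{d,j})\in[0,2]^{2h}$. In the stated order, each reader computes an estimate $E_{d,j}(\tau)$ and a *mask* $\mu_{d,j}:V\to[0,1]$. It starts from the weights

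$$w_{d,j}(i)=\mathbf 1_{p_i=j}\Bigl(1-\max_{(d',1-j)\text{ earlier}}\mu_{d',1-j}(i)\Bigr),\tag{4}$$

where an empty maximum is $0$. It applies (2), with label $u_d$ and type $j$, to obtain numbers $\rho_L$ and its estimate. Its mask is

$$\mu_{d,j}(i)=\min\Bigl\{1,\ \max\bigl\{\tau_{d,j}\mathbf 1_{i\in S_{u_d,j}},\ \min(\tau_{d,j}-1,\rho_{L(i)})\bigr\}\Bigr\},\tag{5}$$

where $L(i)$ is the $j$-line through $i$.

The reader *claims* $i$ if $\mu_{d,j}(i)=1$. At strength $0$ its mask vanishes. At strength at least $1$ it claims its sample. At strength $2$ it also claims every line used by its estimate. The estimate itself depends only on the strengths of earlier readers.

**Lemma 3.3.** *For every intervention $p$, path, reader $(d,j)$ and strengths $\tau,\tau'$:*

*(i) $E_{d,j}(\tau)\le N_j(p)$.*

*(ii) $|E_{d,j}(\tau)-E_{d,j}(\tau')|\le\frac\gamma2\|\tau-\tau'\|_\infty$.*

*(iii) If $p$ is a state typical for $u_d$, then $E_{d,j}(\tau)\ge N_j(p)-\Gamma/4$.*

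*Proof.* Part (i) follows from $w_{d,j}(i)\le\mathbf 1_{p_i=j}$.

Let $W$ be the union of the supports of all masks of type $1-j$, under either $\tau$ or $\tau'$. It is covered by $h$ samples and $2h\lambda$ lines, all of type $1-j$. Fix a $j$-line $L$. Each of these lines occupies a fraction $1/M$ of both $L$ and $L\cap S_{u_d,j}$. Each of these samples occupies a fraction $1/B=\lambda/M$ of $L$ and, by admissibility, at most $3\lambda/M$ of $L\cap S_{u_d,j}$. So $W$ occupies a fraction at most $5h\lambda/M=\varepsilon$ of either set.

Put $\Delta=\|\tau-\tau'\|_\infty$. We show by induction on the readers that each mask changes by at most $\Delta$ at every coordinate. Assume this for the readers earlier than $(d,j)$. Then its weights change by at most $\Delta$, and only on $W$. Hence each $a_L$, each $b_L$ and the order statistic $s^\sharp$ changes by at most $\varepsilon\Delta$. Each $\rho_L$ therefore changes by at most

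$$8\varepsilon\Delta/\gamma=\gamma\Delta/2.$$

Equation (5) completes the induction, and (2) gives (ii).

For (iii), let $L$ have the highest score under the unmasked weights $\mathbf 1_{p_i=j}$. By (3), its unmasked values satisfy $\rho_L\ge4$ and $a_L\ge N_j(p)-3\lambda\gamma$. Masking changes $a_L$ by at most $\varepsilon$ and $\rho_L$ by at most $\gamma/2$. Thus $\rho_L\ge2$ still holds, and

$$E_{d,j}(\tau)\ge N_j(p)-3\lambda\gamma-\varepsilon\ge N_j(p)-\Gamma/4.\qquad\square$$

### 3.3 The filling rule

The threshold at depth $d$ is $d\Gamma$. Define the *margins*

$$\varphi_{d,j}=\frac{E_{d,j}-d\Gamma}{\gamma},\qquad \varphi_d=\max_j\varphi_{d,j}.$$

By Lemma 3.3(ii), every margin is $\tfrac12$-Lipschitz in $\tau$.

**The path of $p$.** Start at the root. Having reached $u_d$, make a *trial*: give strength $2$ to the readers at $u_d$ and at the right turns above it, and strength $0$ to all others. Turn left if $\varphi_d>0$, and right otherwise. Readers of strength $0$ have no effect, so the trial does not depend on how the path continues.

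**The strengths.** A left turn is masked by the readers below it, although that turn decides which readers lie below it. To make this consistent, we weaken those readers as the margin approaches zero. Along the path of $p$, define *budgets*, as functions of $\tau$, by $t_1=2h$ and

$$t_{d+1}=\begin{cases}\max\{0,\ t_d-2\}&\text{at a right turn},\\ \max\{0,\ \min(t_d-2,\varphi_d)\}&\text{at a left turn}.\end{cases}\tag{6}$$

A left turn with $\varphi_d\ge2h$ has the same effect on the budget as a right turn.

When one type already gives a large margin, we also want to switch off the reader of the other type. Fix parameters $\beta\in\{0,1\}$ and $k\in[h]$. For a left turn at depth $d$, put

$$e_d=\max\{2h+3-\varphi_{d',\beta}:\ d'\le d\text{ is a left turn}\}.\tag{7}$$

Write $\langle s\rangle=\min(2,\max(0,s))$, and define

$$\Phi^{\beta,k}(\tau)_{d,j}=\begin{cases}\langle\min(t_d,e_d)\rangle&\text{if }d<k\text{ is a left turn and }j\ne\beta,\\ \langle t_d\rangle&\text{otherwise}.\end{cases}\tag{8}$$

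This map is built from margins by adding constants and taking minima and maxima. It is therefore a $\tfrac12$-contraction of $[0,2]^{2h}$ in the maximum norm, and has exactly one fixed point.

When $k=1$, the first case in (8) never occurs. We call this map the *full map*. At the fixed point of $\Phi^{\beta,k}$, call a left turn at depth $d<k$ *relaxed* if $e_d<2$. Then

$$\varphi_{d,\beta}>2h+1\ \text{ at relaxed turns},\qquad \tau_{d,0}=\tau_{d,1}=\langle t_d\rangle\ \text{ at all others}.\tag{9}$$

**Lemma 3.4.** *The fixed points of $\Phi^{\beta,k}$ and of the full map have the same budgets. They have the same estimates at every turn that is not relaxed.*

*Proof.* Let $\tau$ be the fixed point of $\Phi^{\beta,k}$, and set $\tau'_{d,j}=\langle t_d(\tau)\rangle$. By (9), $\tau$ and $\tau'$ differ only at relaxed turns.

By (7), every left turn above a relaxed turn is relaxed. By (P1), the relaxed turns thus have the largest labels on the path. Estimates at all other turns are consequently equal under $\tau$ and $\tau'$.

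At a relaxed turn the margin changes by at most $1$, so it exceeds $2h$ under both vectors. Equation (6) now gives $t(\tau')=t(\tau)$. Hence $\tau'$ is the fixed point of the full map. □

**Definition 3.5.** Define $Y(p)$ along the path of $p$ in three steps.

1. Take the fixed point of the full map. Let $k$ be the deepest left turn with $t_k\ge2$. Let $\beta$ maximize $E_{k,\beta}$, choosing $0$ in a tie. If there is no left turn, put $(\beta,k)=(0,1)$.
2. Take the fixed point of $\Phi^{\beta,k}$ and its masks.
3. If a coordinate $i$ is claimed, put $Y(p)_i=1-j$, where $j$ is the type of its first claimant. Otherwise put $Y(p)_i=1-\beta$.

Step 1 is well defined because the topmost left turn, at depth $d$, has budget $2(h-d+1)\ge2$.

### 3.4 Simplicity: the filled state reproduces the rule

**Proposition 3.6.** *The rule $Y$ satisfies (1), and so defines a simple system $F_\omega$. Moreover:*

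*(i) If the path of $p$ has a left turn, its parameters satisfy $N_\beta(p)>k\Gamma$.*

*(ii) The equilibrium of $F_\omega$ is not typical for $T$.*

*Proof.* Fix $p$. Let $\beta,k$ be its parameters, let $\tau$ be the fixed point in Step 2, and let $t$ be the budgets. Put $y=Y(p)$, and suppose that $p'\circ y=p\circ y$.

*The readers see the same data.* Run the readers on $p'$, using the path of $p$ and the strengths $\tau$. We claim that all masks are unchanged, as are the estimates of all readers of strength $2$.

Proceed by induction on the readers. Let $(d,j)$ claim $i$ in the computation for $p$. If the first claimant of $i$ has type $j$, then $y_i=1-j$, and so $p_i=j$ exactly when $p'_i=j$. If the first claimant has the other type, the weight (4) is zero in both computations. In either case $w_{d,j}(i)$ is unchanged.

If $\tau_{d,j}<1$, the mask (5) does not depend on the weights. If $\tau_{d,j}\ge1$, the sample is claimed, so all $\rho_L$ and the mask are unchanged. If $\tau_{d,j}=2$, every line used by the estimate is claimed as well. This proves the claim.

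*The paths agree wherever $t_d\ge2$.* Proceed by induction on depth. Suppose $t_d\ge2$ and the paths agree above $d$. All right turns above $d$ have strength $2$. There are four cases for the turn of $p$.

- It is a right turn. By (P1), its estimates under $\tau$ are its trial estimates, for both $p$ and $p'$. They are equal, so $p'$ turns right.
- It is a relaxed left turn. Reader $(d,\beta)$ has strength $2$, so its margin for $p'$ exceeds $2h+1$. Passing to the trial changes this by at most $1$. Thus $p'$ turns left.
- It is a left turn that is not relaxed, and $t_{d+1}=0$. Both its readers have strength $2$, and all deeper readers have strength $0$. Its estimates are again the trial estimates, so $p'$ turns left.
- It is a left turn that is not relaxed, and $t_{d+1}>0$. For both interventions, $\varphi_d\ge t_{d+1}$. Passing to the trial affects this margin only by lowering the deeper strengths to zero. Each is at most $t_{d+1}$. The trial margin is therefore at least $t_{d+1}/2>0$, and $p'$ turns left.

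*The same strengths form the fixed point for $p'$.* A node with positive budget is the root or has a parent with budget greater than $2$. It therefore lies on both paths. At all remaining depths, $\tau$ is zero. So the first claim still holds when $p'$ is evaluated at $\tau$ along its own path.

This evaluation reproduces the budgets, by induction in (6). If $t_d<2$, the next budget is zero for either turn. If $t_d\ge2$, the turns agree. At a left turn, the margins $\varphi_d$ are then equal or, if the turn is relaxed, both exceed $2h$.

The numbers $e_d$ for $d<k$ are reproduced too, since they use only readers of type $\beta$ and strength $2$. Thus $\tau$ is the fixed point of $\Phi^{\beta,k}$ for $p'$.

Apply Lemma 3.4 to both interventions. Their full maps give the same budgets, so Step 1 selects the same $k$. If there is a left turn, then turn $k$ is not relaxed and both its readers have strength $2$, so Step 1 selects the same $\beta$. If there is none, both interventions use $\beta=0$. Their strengths and masks in Step 2 therefore agree, and $Y(p')=Y(p)$. Lemma 2.2 gives simplicity.

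For (i), the last two cases above, with $p'=p$ and $d=k$, show that $\varphi_k>0$. Hence $N_\beta(p)\ge E_{k,\beta}>k\Gamma$.

For (ii), all estimates for $p=*^V$ are zero. Its path turns right throughout, and $t_d\ge2$ for every $d\le h$. Take $p'$ to be the equilibrium $p\circ Y(p)$. It follows the same path, and in particular turns right at $T$. By Lemma 3.3(iii), a state typical for $T$ would have a trial estimate of at least $1/2-\Gamma/4>1/8=h\Gamma$, and would turn left. □

### 3.5 Concealment: one new seed at a time

For $0\le a<T$, let $\mathcal B_a(\omega)$ be the set of states that fail to be typical for some label greater than $a$. It depends only on $\omega_{a+1},\dots,\omega_T$. By Proposition 3.6(ii), it contains the equilibrium.

**Proposition 3.7.** *Let $\omega,\omega'$ be admissible and agree at all labels at most $a+1$. If $x\notin\mathcal B_a(\omega)\cup\mathcal B_a(\omega')$, then $F_\omega(x)=F_{\omega'}(x)$.*

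*Proof.* At any node with label greater than $a$, Lemma 3.3(iii) gives

$$\varphi_d\ge\frac{1/2-\Gamma/4-1/8}{\gamma}>2h,\tag{10}$$

for both families of seeds and all strengths. So $x$ turns left at every such node it reaches. A trial at any other node uses only seeds with labels at most $a$. Hence $x$ has the same path under $\omega$ and $\omega'$.

Call a path node *late* if its label exceeds $a+1$. Readers at late nodes come after all other readers. The estimates and masks of the other readers are therefore the same functions of $\tau$ under $\omega$ and $\omega'$. By (10), a late node reduces the budget as a right turn would. So the two full maps are identical.

All right turns have labels at most $a$. By (P2), some left turn is not late. Labels of left turns decrease with depth, so the topmost such turn lies below all late nodes. Its budget is at least $2$, since every left turn above it is late. It follows that the node selected as $k$ is not late and lies below all late nodes. Both families thus select the same $k$ and $\beta$.

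Let $d$ be the depth of a late node. Proposition 3.6(i) gives $N_\beta(x)>k\Gamma\ge(d+1)\Gamma$. By Lemma 3.3(iii), for both families and all strengths,

$$\varphi_{d,\beta}\ge\frac{3\Gamma}{4\gamma}=12\lambda\ge2h+3.$$

Thus late nodes contribute only nonpositive terms to (7). These have no effect after the truncation in (8). The two maps $\Phi^{\beta,k}$ are therefore identical, and their fixed point has $\tau_{d,1-\beta}=0$ at every late node.

A coordinate claimed by a reader at a node that is not late receives the same value under both families. Any other coordinate is unclaimed, or is claimed only by late readers of type $\beta$. In either case it receives $1-\beta$. □

### 3.6 Counting queries

*Proof of Theorem 3.1.* By Proposition 3.7, for each $a<T$ there is a map $G_a$ on states, determined by $\omega_1,\dots,\omega_{a+1}$, such that

$$F_\omega(x)=G_a(x)\quad\text{whenever }\omega\text{ is admissible and }x\notin\mathcal B_a(\omega).\tag{11}$$

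Indeed, take the common value of $F_\omega(x)$ over all admissible continuations of these seeds with $x\notin\mathcal B_a(\omega)$. Use the zero state if there is no such continuation.

It suffices to treat quantum algorithms, with measurements deferred to the end. Suppose one makes $Q<T$ queries. Draw the seeds without conditioning on admissibility, and simulate the algorithm using $G_a$ for query $a+1$. Let $\psi_a$ be the simulated quantum state just before that query, and let $\psi_Q$ be the final one.

For $a<Q$, let $\Pi_a$ project onto queries in $\mathcal B_a$. Let $\Pi_Q$ project onto outputs in $\mathcal B_Q$. The vector $\psi_a$ depends only on $\omega_1,\dots,\omega_a$, so it is independent of $\mathcal B_a$. Lemma 3.2 gives

$$\mathbb E\|\Pi_a\psi_a\|^2\le T\,2^{-10h}\le2^{-9h},\qquad\text{hence}\qquad \mathbb E\|\Pi_a\psi_a\|\le2^{-9h/2}.\tag{12}$$

For admissible $\omega$, let $\psi$ be the final state of the real run on $F_\omega$. Replace the simulated queries by real ones, starting from the last. By (11) and unitarity,

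$$\|\psi-\psi_Q\|\le2\sum_{a<Q}\|\Pi_a\psi_a\|.\tag{13}$$

The equilibrium lies in $\mathcal B_Q$. The success probability on $F_\omega$ is therefore at most

$$\|\Pi_Q\psi\|^2\le\|\Pi_Q\psi\|\le2\sum_{a\le Q}\|\Pi_a\psi_a\|.$$

Our distribution is that of $F_\omega$ conditioned on admissibility. By Lemma 3.2, this conditioning at most doubles the expectation of a nonnegative variable. The average success probability is thus at most $4T\,2^{-9h/2}\le2^{-h}$.

For a given large $n$, choose the largest $h$ with $|V|\le n$, and add coordinates with constant mechanisms. This preserves simplicity and reveals nothing about the seeds. Since $h=\Theta(n^{1/17})$, the theorem follows. □

## 4 Telling a real equilibrium from a spurious one

The coarse system in the smallest counterexample of [1] is $G(v_1,v_2)=(v_2,v_1)$. It has the equilibria $(0,0)$ and $(1,1)$, and a reversal hidden in one fibre prevents one of them from lifting. We let the systems of Section 3 choose that fibre.

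**Corollary 4.1.** *There is a constant $c'>0$ such that, for all large $n$, there are a fixed coordinatewise value quotient $q$ and a distribution on simple systems $\widehat F$ with the following properties.*

*(i) There are $n+1$ Boolean coordinates and two four-valued coordinates.*

*(ii) Each system satisfies $q\widehat F=Gq$, with $G$ as above and singleton coordinates omitted.*

*(iii) A randomized or quantum algorithm making at most $2^{c'n^{1/17}}$ queries identifies the coarse equilibrium that lifts with probability at most $\frac12+2^{-c'n^{1/17}}$.*

*Proof.* Draw $F$ as in Theorem 3.1, let $x^*$ be its equilibrium, and draw an independent uniform bit $b$. Add a Boolean coordinate $z$ with mechanism $b\cdot\mathbf 1_{x=x^*}$. Add two coordinates $(v_1,g_1),(v_2,g_2)\in\{0,1\}^2$ with equations

$$(v_1,g_1)=(v_2,g_2),\qquad (v_2,g_2)=\begin{cases}(v_1,0)&v_1=z,\\(v_1,1-g_1)&v_1\ne z.\end{cases}$$

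For fixed $z$, these equations have the single solution in which both coordinates equal $(z,0)$. Clamping either coordinate determines the other. Every intervention therefore has a unique solution, obtained by solving for $x$, then $z$, then this pair.

Let $q$ erase $x$ and $z$, and send $(v_i,g_i)$ to $v_i$. This gives (i) and (ii). The coarse equilibrium that lifts is $(b,b)$.

Repeat the simulation of Section 3.6, answering the mechanism of $z$ with $0$. Since $x^*\in\mathcal B_a$, the simulated and real oracles agree whenever $x\notin\mathcal B_a$. Hence (12) and (13) remain valid. The simulation is independent of $b$, and its final state has expected distance at most $4T\,2^{-9h/2}$ from the real one. The real algorithm therefore guesses $b$ with probability at most $1/2+2^{-h}$. □

## 5 Limits of the result

**The bounds concern queries.** We do not claim that $F_\omega$ has small circuits or a sparse dependency graph. The theorem excludes fast methods that use only mechanism evaluations and the promise of simplicity. It gives no running-time lower bound for explicitly presented complementarity problems.

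**The orientations may contain directed cycles.** Theorem 3.1 therefore does not subsume the acyclic lower bounds of [7, 9].

**The exponent is not optimized.** We make no claim that $1/17$ is the correct exponent.

**Solving subsystems is a stronger operation.** A classical call that solves an intervention with at most $m$ free coordinates can be simulated by $2^m$ queries. A bound of $2^{\Omega(n^{1/17})}$ calls thus survives for $m\le cn^{1/17}/2$. With no restriction on $m$, a single call finds the equilibrium.

## 6 Remaining questions

Does a bound of the form $2^{n^{\Omega(1)}}$ hold for randomized algorithms on acyclic orientations? The contraction in Section 3.3 ensures unique solutions, but supplies no potential that improves along every edge.

Can the construction be turned into a reduction? Sink finding lies in the class UEOPL [15], and the ordered seeds resemble the vertices of a unique line. Our mechanisms, however, may consult any earlier seed. A completeness proof would have to remove that freedom.
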